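# Last-Iterate Rates for Non-convex Frank-Wolfe on Generic Problems and on Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

On a non-convex problem, the standard guarantee for the Frank-Wolfe (FW) algorithm is that the *smallest* of the first $t$ FW gaps is $O(1/\sqrt t)$. Lafond, Wai and Moulines observed that with the step size $\gamma_t=t^{-\alpha}$, $\alpha>1/2$, the gap itself often decays like $\gamma_t$, and they left this acceleration as an open problem. We prove that the gap is $O(t^{-\alpha})$ at *every* iterate, for all $\alpha\in(0,1)$, for almost every linear perturbation of any objective with Lipschitz Hessian on any compact convex semialgebraic set. On an arbitrary compact convex set the same holds up to a factor $\log t$.

Quadratic objectives on polytopes need no perturbation. In particular, the classical step $2/(t+2)$ gives a gap $O(1/t)$ at every iterate, even for indefinite and degenerate problems. For real-analytic objectives on polytopes the gap is $O(\gamma_t^{2/3})$, and the exponent $2/3$ is optimal if the linear oracle may return any minimizer. The constants in these rates depend on the problem and on the run. Our main tool is a dimension-free inequality showing that the gap behaves almost like a convex function of time, although the objective is not convex.

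## 1 Introduction

Consider the problem

$$\min_\theta F(\theta)\quad\text{s.t.}\quad \theta\in C, \tag{1}$$

where $C\subset\mathbb R^d$ is compact and convex, and $F$ is smooth but need not be convex. The FW algorithm accesses $C$ only through linear optimization (LO). Its progress is measured by the FW gap

$$g(\theta):=\max_{a\in C}\langle\nabla F(\theta),\theta-a\rangle ,$$

which is non-negative and vanishes exactly at the stationary points of (1).

With $\gamma_t=t^{-\alpha}$, Lafond, Wai and Moulines [1] bound the smallest gap in the epoch $(T/2,T]$ by $O(T^{-\min\{\alpha,1-\alpha\}})$. Their analysis includes online and decentralized variants. Other analyses for general non-convex objectives also concern the best or a random iterate [2, 3, 4], as does the classical $O(1/t)$ gap bound for convex objectives [5]. The bound of [1] gets worse as $\alpha$ increases beyond $1/2$, yet its authors report that the gap often decays like $t^{-\alpha}$ in this range.

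Faster rates with predetermined steps are known for convex objectives under growth or complementarity conditions [6, 7, 8]. The closest result is due to Harks [9]. He bounds every gap by $O(\gamma_t)$ for monotone operators on polytopes, provided the Jacobian is coercive along the optimal face. For non-convex objectives, the Kurdyka–Łojasiewicz inequality gives rates for modified FW methods [10] and for strongly concave objectives with unit steps [11]. We know of no earlier last-iterate bound faster than $1/\sqrt t$ for plain FW on general indefinite problems.

The difficulty is to pass from an average to a single iterate. Suppose the gap averages $O(\gamma_t)$ over each window of $1/\gamma_t$ steps. Its Lipschitz continuity still allows spikes of height $\sqrt{\gamma_t}$, and negative curvature can drive the gap upward.

**Contributions.** We prove a non-asymptotic bound on the height of such spikes (Theorem 1). We then obtain the following rates, valid at every iterate, for $\gamma_t=t^{-\alpha}$ with $0<\alpha<1$.

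| Objective | Constraint set | FW gap |
|---|---|---|
| Lipschitz Hessian, almost every linear perturbation | compact convex | $O(\gamma_t\log t)$ |
| Lipschitz Hessian, almost every linear perturbation | compact convex semialgebraic | $O(\gamma_t)$ |
| Every quadratic | polytope | $O(\gamma_t)$ |
| Every real-analytic function | polytope | $O(\gamma_t^{2/3})$ |

The last two rows also hold for $\gamma_t=2/(t+2)$. No exponent of $\gamma_t$ in the table can be increased; for the last row our example uses adversarial tie-breaking. The results include runs that converge to saddle points, and they allow an inexact LO step.

**Notations.** The norm is Euclidean, $\rho>0$ is the diameter of $C$, and $g_t:=g(\theta_t)$. A stationary value is the value of $F$ at a stationary point. The letters $K$ and $c$ denote positive constants that may change from line to line.

## 2 Main Results

**Preliminaries.** A *run* starts from any $\theta_1\in C$ and satisfies

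$$\theta_{t+1}=\theta_t+\gamma_t(a_t-\theta_t),\qquad a_t\in C,\qquad \langle\nabla F(\theta_t),a_t\rangle\le\min_{a\in C}\langle\nabla F(\theta_t),a\rangle+\delta_t, \tag{2}$$

with $\gamma_t\in(0,1]$ and $\delta_t\ge0$. It is *exact* if $\delta_t\equiv0$. We use two assumptions.

**H1.** $F$ is twice continuously differentiable near $C$. On $C$, its Hessian is $M$-Lipschitz and has norm at most $L$, where $L>0$.

**H2.** $\sum_t\gamma_t=\infty$, and there is a positive non-increasing sequence $\varepsilon_t\to0$ such that

$$\gamma_t+\delta_t=O(\varepsilon_t),\qquad \kappa:=\limsup_{t\to\infty}\gamma_t^{-1}\log(\varepsilon_t/\varepsilon_{t+1})<\infty .$$

If $\gamma_t=t^{-\alpha}$ with $0<\alpha<1$ and $\delta_t=O(t^{-\eta})$ with $\eta>0$, then H2 holds with $\varepsilon_t=t^{-\min\{\alpha,\eta\}}$ and $\kappa=0$. For exact runs with $\varepsilon_t=\gamma_t$, the step $\log(t+2)/(t+2)$ has $\kappa=0$, and the step $2/(t+2)$ has $\kappa=1/2$.

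The first theorem says that a gap which is small at two times cannot be large between them.

**Theorem 1.** *Assume H1. Consider a run and indices $t_0<t_1$ with $\sigma:=\sum_{t_0\le i<t_1}\gamma_i\le1/2$. Put*

$$\lambda_0=\max\{g_{t_0},g_{t_1}\},\qquad \varepsilon=\max_{t_0\le i<t_1}(\delta_i+L\rho^2\gamma_i),\qquad \Lambda=\lceil\log_2(1+L\rho^2/\varepsilon)\rceil .$$

*The following hold for all $t_0\le t\le t_1$.*

*(a) We have $g_t\le2\lambda_0+5\Lambda\varepsilon+2M\rho^3\sigma^2$.*

*(b) Suppose that, for some point $\theta^\star$ and some $\chi>0$, the bound $\|\theta-\theta^\star\|^2\le\chi g(\theta)$ holds on the polygonal line through $\theta_{t_0},\dots,\theta_{t_1}$. Then $g_t\le e^{3M\chi\rho}(2\lambda_0+5\Lambda\varepsilon)$.*

*(c) If $F$ is quadratic and $C$ is a polytope defined by $m$ affine inequalities, then $g_t\le6\lambda_0+20m^22^m\varepsilon$.*

For $v\in\mathbb R^d$, write $F_v(\theta):=F(\theta)-\langle v,\theta\rangle$.

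**Theorem 2.** *Assume H1. There is a Lebesgue-null set, depending only on $F$ and $C$, such that the following holds for every $v$ outside it. Every run for $F_v$ that satisfies H2 with $\kappa=0$ converges to a stationary point of $F_v$, and its gaps satisfy:*

*(a) $g_t=O(\varepsilon_t\log(1/\varepsilon_t))$;*

*(b) $g_t=O(\varepsilon_t)$ if $C$ is semialgebraic.*

**Theorem 3.** *Let $C$ be a polytope, and consider a run that satisfies H2 with $\kappa<1$.*

*(a) If $F$ is quadratic, then $g_t=O(\varepsilon_t)$.*

*(b) If $F$ is real-analytic near $C$, then $g_t=O(\varepsilon_t^{2/3})$.*

*(c) The exponent in (b) is optimal. Let $\gamma_t=t^{-\alpha}$ with $0<\alpha<1$, or $\gamma_t=2/(t+2)$. There is a polytope in $\mathbb R^6$ on which, for every $q>2/3$, some polynomial has an exact run with $\limsup_t g_t/\gamma_t^{\,q}=\infty$.*

The run in (c) returns a non-vertex minimizer at some steps where the LO solution is not unique.

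The constants in Theorems 2 and 3 must depend on the run. For $F(\theta)=-\theta^2/2$ on $[-1,1]$, an exact run can rest at $0$ for arbitrarily long and then pass through points with gap close to $1/4$. These theorems therefore give asymptotic rates and do not give worst-case iteration counts.

Theorem 1 is proved in Section 3, Theorem 3(c) in Section 4, and the remaining statements in the appendices. We first apply them to the two variants studied in [1].

### 2.1 Online FW algorithm

The online algorithm solves the LO step for the empirical objective $t^{-1}\sum_{s\le t}f_s$. Suppose the losses are i.i.d., their gradients have mean $\nabla F$, and these gradients are bounded and Lipschitz on $C$ with deterministic constants. Hoeffding's inequality on a $1/t$-net of $C$ and the Borel–Cantelli lemma give

$$\sup_{\theta\in C}\Big\|t^{-1}\sum_{s\le t}\nabla f_s(\theta)-\nabla F(\theta)\Big\|=O\big(\sqrt{\log t/t}\big)\quad\text{almost surely.}$$

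The iterates thus form a run for $F$ with $\delta_t=O(\sqrt{\log t/t})$. For $\gamma_t=t^{-\alpha}$ with $1/2\le\alpha<1$, H2 holds with $\varepsilon_t=\sqrt{\log(t+2)/(t+2)}$ and $\kappa=0$.

In the settings of Theorems 2(b) and 3(a), both the population gap and the empirical gap are therefore $O(\sqrt{\log t/t})$ at every round, almost surely. Here the linear perturbation, if any, is applied to each loss. Adversarial losses are not covered.

### 2.2 Decentralized FW algorithm

Let $F$ be the average of $N$ functions with Lipschitz gradients, each held by one agent. Consider the decentralized algorithm of [12] with $\gamma_t=t^{-\alpha}$, $0<\alpha<1$. Its mixing matrix is symmetric and doubly stochastic, with second largest eigenvalue modulus less than one.

By [12, Lemmas 1 and 2], each agent's iterate after the consensus step is within $O(\gamma_t)$ of the network average $\bar\theta_t$, and its gradient estimate is within $O(\gamma_t)$ of $\nabla F(\bar\theta_t)$. Hence $\bar\theta_t$ satisfies (2) with $\delta_t=O(\gamma_t)$, where $a_t$ is the mean of the agents' LO solutions. Since $g$ is Lipschitz, all four rates in the table hold for every agent.

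## 3 Proof of Theorem 1

### 3.1 An approximate convexity inequality

We interpolate the run, as is customary in stochastic approximation [13]. Call a Lipschitz curve $\theta(\cdot)$ in $C$ an *$\varepsilon$-path* if, for some measurable $a(\tau)\in C$ and almost every $\tau$,

$$\dot\theta=a-\theta,\qquad \langle\nabla F(\theta),\theta-a\rangle\ge g(\theta)-\varepsilon . \tag{3}$$

Set $\tau_{t+1}-\tau_t=-\log(1-\gamma_t)$, and let $\theta(\tau)=a_t+e^{-(\tau-\tau_t)}(\theta_t-a_t)$ on $[\tau_t,\tau_{t+1}]$. This curve traverses the segment from $\theta_t$ to $\theta_{t+1}$, along which the gradient changes by at most $L\rho\gamma_t$. It therefore satisfies (3) with error $\delta_t+L\rho^2\gamma_t$.

The steps from $t_0$ to $t_1$ give an $\varepsilon$-path on an interval of length $\ell\le2\sigma\le1$. We prove the theorem for *every* $\varepsilon$-path on $[0,\ell]$ with $\ell\le1$, with $\ell/2$ in place of $\sigma$ and with $\lambda_0$ the larger of the two endpoint gaps.

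Write $F(\tau)$ and $g(\tau)$ for the values along the path. By (3), $\dot F\le-g+\varepsilon$. For fixed $y\in C$, the derivative of $\langle\nabla F(\theta),\theta-y\rangle$ is then at most $L\rho^2+\varepsilon$. Hence

$$g(s)-g(r)\le(L\rho^2+\varepsilon)(s-r)\qquad(r\le s). \tag{4}$$

Let $h=s-r>0$ and $\Delta=\theta(s)-\theta(r)$. Solving the differential equation in (3) gives $\theta(s)=e^{-h}\theta(r)+(1-e^{-h})\bar a$ for some $\bar a\in C$. The key observation is that the same chord is a feasible direction at *both* of its ends:

$$\Delta=(1-e^{-h})(\bar a-\theta(r))=(e^h-1)(\bar a-\theta(s)).$$

The trapezoidal rule along this chord approximates $F(s)-F(r)$ by $\frac12\langle\nabla F(\theta(r))+\nabla F(\theta(s)),\Delta\rangle$, with error at most $M\|\Delta\|^3/12$. (This error bound is also used for unconstrained methods in [14].) Consequently,

$$\int_r^sg-\varepsilon h\ \le\ F(r)-F(s)\ \le\ \frac{1-e^{-h}}2\,g(r)+\frac{e^h-1}2\,g(s)+\frac M{12}\|\Delta\|^3 . \tag{5}$$

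Up to error terms, the mean of $g$ over an interval is at most the mean of its endpoint values. This is the Hermite–Hadamard inequality, which characterizes continuous convex functions. If $g(r)=g(s)=\lambda$, then $\sinh h\le h+h^3/5$ for $h\le1$ gives

$$\frac1h\int_r^s(g-\lambda)\le\varepsilon+\frac{\lambda h^2}5+\frac{M\|\Delta\|^3}{12h}. \tag{6}$$

### 3.2 Parts (a) and (b)

We apply (6) on nested intervals. Shamir and Zhang [15] use nested averages to bound the last iterate of the subgradient method on convex functions. Here the intervals are chosen from the level sets of the gap.

Fix $\tau\in[0,\ell]$ and start from $\lambda_0$. As long as $g(\tau)>\lambda_j$, let $J_j$ be the component of $\{g>\lambda_j\}$ containing $\tau$. The gap equals $\lambda_j$ at both ends of $J_j$. Let $h_j$ be its length and $\Delta_j$ its chord, and define

$$\lambda_{j+1}=\lambda_j+2\Big(\varepsilon+\frac{\lambda_jh_j^2}5+\frac{M\|\Delta_j\|^3}{12h_j}\Big). \tag{7}$$

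On $J_j$ the function $g-\lambda_j$ is non-negative. So (6) and Markov's inequality give $h_{j+1}\le h_j/2$ whenever $J_{j+1}$ is defined.

If $J_\Lambda$ is defined, then (4) gives $g(\tau)\le\lambda_\Lambda+2^{-\Lambda}(L\rho^2+\varepsilon)\le\lambda_\Lambda+\varepsilon$. In all cases, therefore,

$$g(\tau)\le\lambda_j+\varepsilon\quad\text{for some }j\le\Lambda. \tag{8}$$

For (a), use $\|\Delta_j\|\le\rho h_j$ and $\prod_j(1+2h_j^2/5)\le e^{8/15}<2$. Then (7) yields

$$\lambda_j\le2\big(\lambda_0+2\Lambda\varepsilon+\tfrac29M\rho^3\ell^2\big)\qquad(j\le\Lambda).$$

Together with (8), this proves (a).

For (b), both ends of the chord lie within $\sqrt{\chi\lambda_j}$ of $\theta^\star$. Put $z_j=2\sqrt{\chi\lambda_j}/(\rho h_j)$. Then $\|\Delta_j\|\le\rho h_j\min\{1,z_j\}$, so

$$\|\Delta_j\|^3/h_j\le4\chi\rho\,\lambda_j\min\{z_j,z_j^{-2}\}.$$

Since $z_{j+1}\ge2z_j$, we have $\sum_j\min\{z_j,z_j^{-2}\}\le2+4/3$. The cubic term in (7) thus contributes only a bounded factor:

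$$\lambda_j\le2e^{3M\chi\rho}(\lambda_0+2\Lambda\varepsilon)\qquad(j\le\Lambda).$$

Now (8) proves (b). ∎

### 3.3 Part (c)

Write $C=\{\theta:c_i(\theta)\ge0,\ 1\le i\le m\}$ with $c_i$ affine. For each $y\in\mathbb R^d$ there are multipliers such that

$$\langle y,\cdot\rangle-\min_{a\in C}\langle y,a\rangle=\sum_i\nu_ic_i(\cdot),\qquad0\le\nu_i\le K_C\|y\| . \tag{9}$$

Indeed, $y$ is a non-negative combination of the gradients of the constraints active at a minimizer. By Carathéodory's theorem these gradients can be taken linearly independent, which gives the bound.

**Step 1: homogenization.** Add a constant to $F$ so that $F(\ell)=0$. By (5) with $M=0$, we have $F(0)\le\lambda_0\sinh1\le\frac65\lambda_0$. Since $\dot F\le\varepsilon$,

$$-\varepsilon\le F(\tau)\le\tfrac65\lambda_0+\varepsilon. \tag{10}$$

Write $\hat\theta=(\theta,1)$. Let $B$ be the symmetric bilinear form on $\mathbb R^{d+1}$ with $B(\hat\theta,\hat\theta)=-2F(\theta)$. Then

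$$B(\hat\theta,\hat a)=\langle\nabla F(\theta),\theta-a\rangle-2F(\theta).$$

Use the time $R=e^\tau\in[1,e^\ell]$ and put $X_R=R\,\hat\theta(\tau)$. Its derivative in $R$ is $X'_R=\hat a(\tau)$. Define

$$G(R):=\max_{a\in C}B(X_R,\hat a)=R\,\big(g(\tau)-2F(\tau)\big).$$

By (3), $B(X,X')\ge G-3\varepsilon$. At both endpoints, $G\le\mu_0:=3\lambda_0+2\varepsilon$.

Set $D=18m^2\varepsilon$, $N=2^m$ and $\mu_j=\mu_0+jD$. We claim that $G\le\mu_N$ everywhere. By (10), this gives $g\le\mu_N+\frac{12}5\lambda_0+2\varepsilon$, which implies (c).

**Step 2: a matrix of slacks.** Suppose $G(R^*)>\mu_N$. For $0\le j\le N$, let $(r_j,s_j)$ be the component of $\{G>\mu_j\}$ containing $R^*$. Let $b_j\in C$ be the mean of $a$ over this interval with respect to $dR$.

Fix $j$ and abbreviate $r=r_j$, $s=s_j$. Since $G(r)=G(s)=\mu_j$, the functions

$$\phi=\mu_j-B(X_r,X'),\qquad\psi=\mu_j-B(X_s,X')$$

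are non-negative. By the symmetry of $B$,

$$\int_r^s(\phi+\psi)=2\mu_j(s-r)-2\int_r^sB(X,X')\le6\varepsilon(s-r).$$

For $R\in[r,s]$, symmetry also gives

$$
\begin{aligned}
B(X_R,X_s-X_r)&=B(X_r,X_s-X_R)+B(X_s,X_R-X_r)\\
&=\mu_j(s-r)-\int_R^s\phi-\int_r^R\psi .
\end{aligned}
$$

As $X_s-X_r=(s-r)\hat b_j$, it follows that $\mu_j-6\varepsilon\le B(X_R,\hat b_j)\le\mu_j$ throughout $[r_j,s_j]$.

Define $S_{jl}:=\mu_l-B(X_{r_l},\hat b_j)$. The intervals are nested, so

$$(l-j)D\le S_{jl}\le(l-j)D+6\varepsilon\qquad(0\le j\le l\le N). \tag{11}$$

The affine function $a\mapsto\mu_l-B(X_{r_l},\hat a)$ has minimum zero on $C$. Hence (9) gives $S_{jl}=\sum_{i=1}^m\nu_{li}c_i(b_j)$ with all factors non-negative. This is a non-negative factorization of a slack matrix, as in Yannakakis [16].

**Step 3: no such factorization exists.** Color each pair $j<l$ with an index $i$ for which $\nu_{li}c_i(b_j)\ge(l-j)D/m$. Let $I_l$ be the set of colors of the pairs $(j,l)$ with $j<l$.

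There are $2^m+1$ indices, so $I_k=I_l$ for some $k<l$. The color $i$ of $(k,l)$ is then also the color of some pair $(j,k)$ with $j<k$. Thus

$$\frac{(k-j)(l-k)D^2}{m^2}\le\nu_{ki}c_i(b_j)\,\nu_{li}c_i(b_k)\le S_{kk}S_{jl}.$$

Since $(k-j)(l-k)\ge(l-j)/2$, the left side is at least $9\varepsilon(l-j)D$. By (11) and $6\varepsilon\le(l-j)D/6$, the right side is at most $7\varepsilon(l-j)D$. This contradiction proves the claim. ∎

## 4 Examples

**Robust matrix completion.** The experiment in [1] minimizes a sum of negated Gaussian losses over a nuclear-norm ball, with $\alpha=3/4$. The objective satisfies H1 and the ball is semialgebraic. After almost every linear perturbation, however small, Theorem 2(b) gives $g_t=O(t^{-3/4})$ for FW and for its decentralized variant. No assumption on the rank or the local optimality of the limit is needed. The bound in [1], which needs no perturbation, is $O(t^{-1/4})$ for the best iterate of an epoch.

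**The rate $O(\gamma_t)$ is optimal.** Take $F_v(\theta)=\theta^2/2-v\theta$ on $[-1,1]$, with $|v|<1$ and an exact oracle that returns $\pm1$. Then $\theta_t\to v$, while

$$g(\theta)\ge(1-|\theta|)|\theta-v|,\qquad|\theta_{t+1}-\theta_t|\ge(1-|\theta_t|)\gamma_t .$$

Hence $g_t+g_{t+1}\ge c\gamma_t$ for all large $t$.

**The exponent $2/3$ is optimal: proof of Theorem 3(c).** Choose an integer $k\ge2$ with $2k/(3k-2)<q$. For $x=(u,w)$ let $f(x)=u^3/3-uw^{2k}$. Index the basis vectors $e_b$ of $\mathbb R^4$ by $b\in\{\pm1\}^2$, and define

$$C=\operatorname{conv}\Big(\big([-1,1]^2\times[0,3]^4\big)\cup\{(b,-e_b):b\in\{\pm1\}^2\}\Big),\qquad F(x,z)=f(x)+\tfrac12\|z\|^2 .$$

We use $z$ to steer $x$ slowly up a ridge of $f$ and then let it fall.

*One round.* Suppose $z_t=0$ with $t$ large, and choose $b\in\{\pm1\}^2$. Let $b'$ minimize $\langle\nabla f(x_t),\cdot\rangle$ on the square. A round consists of the three steps

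$$a_t=(b',\zeta e_b),\qquad a_{t+1}=a_{t+2}=(b,-e_b),\qquad \zeta=\frac{\gamma_{t+1}+\gamma_{t+2}/(1-\gamma_{t+2})}{(1-\gamma_{t+1})\gamma_t}.$$

Here $\zeta=2+o(1)$, so $a_t\in C$, and this value of $\zeta$ gives $z_{t+3}=0$.

The first step is exact because $z_t=0$. At each of the next two steps, $z=\xi e_b$ with $\xi\ge\gamma_{t+2}$. The $z$-part of the linear objective is then $-\xi$ at $(b,-e_b)$ and is non-negative at every other generator of $C$. These two steps are therefore exact whenever $b$ minimizes $\langle\nabla f(x),\cdot\rangle$ on the square up to an error $\gamma_{t+2}$.

*One loop.* Suppose $z_T=0$ and $\|x_T\|_\infty\le5\gamma$, where $\gamma=\gamma_T$ and $T$ is large. Put $\omega=\gamma^{1/(3k-2)}$. Each round is given a target $y\in\mathbb R^2$, and $b$ is the coordinatewise sign of $y-x$, with $\operatorname{sign}0=1$. The target moves in three phases.

1. It follows the arc $u=-w^k$ from $0$ to $(-\omega^k,\omega)$. The coordinate $w$ increases by $\gamma/2$ per round, except for a possibly shorter last increment.
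2. It jumps to $(\omega^k,\omega)$ and stays there until a round ends with the first coordinate of $x$ at least $\omega^k$.
3. It returns to $0$ along the arc $u=w^k$, at the same pace as in phase 1.

While $x=o(1)$ and $\gamma_t\sim\gamma$, a round moves $x$ by $\gamma(b'+2b+o(1))$. Each coordinate thus moves in the direction of its target by between $(1-o(1))\gamma$ and $(3+o(1))\gamma$. A coordinate error of at most $5\gamma$ becomes at most $(4+o(1))\gamma$, which leaves room for the next move of the target.

By induction, $x$ stays within $O(\gamma)$ of the arcs in phases 1 and 3. In phase 2 it stays within $O(\gamma)$ of the segment $[-\omega^k,\omega^k]\times\{\omega\}$, which it crosses from left to right. The loop takes $O(\omega/\gamma)=o(T)$ steps, so the conditions $x=o(1)$ and $\gamma_t\sim\gamma$ do persist. It ends at a time $T'$ with $z_{T'}=0$ and $\|x_{T'}\|_\infty\le5\gamma_{T'}$.

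*Exactness.* We have $\nabla f=(u^2-w^{2k},\,-2kuw^{2k-1})$ and $\omega^{3k-1}=o(\gamma)$. Since $\nabla^2f(0)=0$, a displacement of size $O(\gamma)$ near the origin changes $\nabla f$ by $o(\gamma)$.

In phases 1 and 3 this gives $\|\nabla f\|=o(\gamma)$. In phase 2 it gives $|\partial_wf|=o(\gamma)$ and $\partial_uf\le o(\gamma)$, and there the first coordinate of $b$ is $+1$. In every case $b$ is optimal up to $o(\gamma)$, so all steps are exact.

*The spike.* Some iterate in phase 2 has $u=O(\gamma)=o(\omega^k)$ and $w=\omega+O(\gamma)$. Comparing it with the point $((1,w),0)\in C$ gives

$$g_t\ge(w^{2k}-u^2)(1-u)\ge\tfrac12\omega^{2k}\ge\tfrac12\gamma_t^{2k/(3k-2)} .$$

Start at the origin, where $\nabla F=0$, and take $a_t=0$ until $T$ is large enough. Repeating the loop forever proves the result. ∎

**Conclusions.** The acceleration observed in [1] holds at every iterate for generic objectives with Lipschitz Hessian on semialgebraic sets, and for all quadratic objectives on polytopes. It can fail for degenerate polynomials, for which the sharp exponent on polytopes is $2/3$. We do not know whether the logarithm in Theorem 2(a) is necessary, or whether $2/3$ remains optimal for oracles that return only vertices.

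## A Bounds on Averages

Assume H1 and H2, and discard finitely many steps so that $\gamma_t\le1/2$. The path of Section 3.1 is then defined on a half-line. Put $\varepsilon(\tau_t)=K\varepsilon_t$ and interpolate $\log\varepsilon$ linearly. For $K$ large, (3) holds with the error $\varepsilon(\tau)$, and

$$\varepsilon(\tau)\to0,\qquad 0\le-\dot\varepsilon/\varepsilon\le\kappa+o(1).$$

In particular, $\varepsilon$ changes by a bounded factor on intervals of bounded length. It suffices to bound $g(\tau)$ in terms of $\varepsilon(\tau)$. All estimates below are for large $\tau$, and differential inequalities hold almost everywhere.

**Lemma 1.** *If $F$ has finitely many stationary values, then $F(\tau)$ converges to a limit $F_\infty$, and $g(\tau)\to0$.*

*Proof.* If $F(\tau)$ does not converge, choose a non-stationary value $\beta$ strictly between its lower and upper limits. By compactness, $g$ is bounded away from zero wherever $F$ is close enough to $\beta$. There $\dot F\le-g+\varepsilon<0$ at late times. So $F(\tau)$ eventually cannot cross $\beta$ upward, a contradiction.

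It follows that $\int_\tau^{\tau+1}g\le F(\tau)-F(\tau+1)+\varepsilon(\tau)\to0$. Since $g$ is Lipschitz and non-negative, $g(\tau)\to0$. ∎

The next lemma requires no sign on $W$, which lets us treat saddle points.

**Lemma 2.** *Let $W$ be locally Lipschitz with $W(\tau)\to0$, and let $f\ge0$ be bounded. Suppose that, for constants $A,A'>0$ and $q\ge1$,*

$$\dot W\le-f+A'\varepsilon,\qquad|W|\le Af^q .$$

*If $\kappa=0$, or if $q=1$ and $A\kappa<1$, then $|W|=O(\varepsilon^q)$.*

*Proof.* Suppose $W(\tau_0)<-A(2A'\varepsilon(\tau_0))^q$ at a late time $\tau_0$. While $W$ stays below this threshold, $f>2A'\varepsilon$ and so $\dot W<0$. Hence $W\le W(\tau_0)<0$ from then on, contradicting $W\to0$. This gives the lower bound.

Where $W>K\varepsilon^q$, we have $\dot W\le-(1-\xi)f$ with $\xi=A'(A/K)^{1/q}$. Since $f$ is bounded, $f\ge cW$, and we may take $c=1/A$ when $q=1$. For $K$ large and at late times, on this set,

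$$\frac d{d\tau}\log\frac W{\varepsilon^q}\le-(1-\xi)c+q\kappa+o(1)<0 .$$

Hence $W/\varepsilon^q$ is bounded above. ∎

Whenever $|F(\tau)-F_\infty|=O(\varepsilon)$, integrating $\dot F\le-g+\varepsilon$ gives

$$\int_{\tau-1}^{\tau+1}g=O(\varepsilon(\tau)). \tag{12}$$

For every $h\in(0,1/2]$ there are then times

$$r\in[\tau-h,\tau],\quad s\in[\tau,\tau+h]\quad\text{with}\quad g(r),\,g(s)\le K\varepsilon(\tau)/h . \tag{13}$$

## B Proof of Theorem 2

### B.1 Arbitrary convex sets

We first establish a generic error bound, by a Sard-type argument in the tradition of [17, 18].

**Lemma 3.** *For almost every $v$ and every stationary point $\theta^\star$ of $F_v$, there is $\chi>0$ such that the gap of $F_v$ satisfies*

$$\|\theta-\theta^\star\|^2\le\chi\,g(\theta)\quad\text{for all }\theta\in C\text{ near }\theta^\star. \tag{14}$$

*Proof.* Let $\Pi$ be the projection onto $C$. Robinson's normal map $\mathcal N(z)=\nabla F(\Pi z)+z-\Pi z$ is Lipschitz on $\mathbb R^d$. By Rademacher's theorem and the area formula [19], the set where $\mathcal N$ is non-differentiable or has a singular derivative has a null image. Take $v$ outside this image.

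If $\theta^\star$ is stationary, then $z^\star=\theta^\star-\nabla F_v(\theta^\star)$ satisfies $\Pi z^\star=\theta^\star$ and $\mathcal N(z^\star)=v$. Hence $\|z-z^\star\|\le K\|\mathcal N(z)-v\|$ for $z$ near $z^\star$.

For $\theta\in C$ near $\theta^\star$, put $z=\theta-\nabla F_v(\theta)$ and $\theta^+=\Pi z$. Then

$$\mathcal N(z)-v=\nabla F(\theta^+)-\nabla F(\theta)+\theta-\theta^+ .$$

Therefore $\|\theta-\theta^\star\|\le\|\theta-\theta^+\|+\|z-z^\star\|\le K\|\theta-\theta^+\|$. Finally, the projection inequality gives $\|\theta-\theta^+\|^2\le\langle\nabla F_v(\theta),\theta-\theta^+\rangle\le g(\theta)$. ∎

Fix such a $v$. By (14) the stationary points are isolated, so there are finitely many. By Lemma 1, the limit set of the path consists of stationary points. This set is connected, so the path converges to a single stationary point $\theta^\star$.

Smoothness and stationarity give

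$$-\tfrac L2\|\theta-\theta^\star\|^2\le F_v(\theta)-F_v(\theta^\star)\le g(\theta)+\tfrac L2\|\theta-\theta^\star\|^2 .$$

By (14), Lemma 2 applies with $W=F_v(\theta)-F_v(\theta^\star)$, $f=g$ and $q=1$. So (12) and (13) hold.

Take $h=1/2$ in (13), and apply the path version of Theorem 1(b) on $[r,s]$ with the error $\varepsilon(r)$. This gives $g=O(\varepsilon\log(1/\varepsilon))$ and proves part (a). ∎

### B.2 Generic faces of a semialgebraic set

The next lemma adapts the generic geometry of [20] to a non-linear objective.

**Lemma 4.** *Let $C$ be semialgebraic. For almost every $v$ and every stationary point $\theta^\star$ of $F_v$, there are an orthogonal decomposition $\mathbb R^d=U\oplus V$ and constants $r_0,c>0$ with the following properties, where $n=\nabla F_v(\theta^\star)$.*

*(i) $n\perp V$, and $\theta^\star+z\in C$ for all $z\in V$ with $\|z\|\le r_0$.*

*(ii) $\langle n,z\rangle\ge c\|z_U\|^2$ for all $z\in C-\theta^\star$, where $z_U$ is the projection of $z$ onto $U$.*

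*Proof.* The support function $\Psi(y)=\max_{a\in C}\langle y,a\rangle$ is Lipschitz and semialgebraic. Let $\Phi(y)$ be the set of maximizers. By cell decomposition [21, Ch. 7], $\mathbb R^d$ is a finite disjoint union of semialgebraic $C^2$ manifolds on each of which $\Psi$ is $C^2$. For $y$ in such a manifold $\mathcal S$, let $U$ be the tangent space at $y$ and $V=U^\perp$.

If $\theta\in\Phi(y)$, then $\Psi-\langle\cdot,\theta\rangle$ is non-negative and vanishes at $y$. Its gradient along $\mathcal S$ therefore vanishes at $y$. This determines $\theta_U$, so $\Phi(y)\subset\theta+V$. It also gives

$$\Psi(y+w)-\langle y+w,\theta\rangle\le K\|w\|^2\qquad(w\in U).$$

For small $w$ this follows from $\operatorname{dist}(y+w,\mathcal S)=O(\|w\|^2)$, and for the other $w$ from Lipschitz continuity. Thus $\langle w,a-\theta\rangle\le\langle y,\theta-a\rangle+K\|w\|^2$ for all $a\in C$. Taking $w=(a-\theta)_U/(2K)$ yields

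$$\|(a-\theta)_U\|^2\le4K\langle y,\theta-a\rangle. \tag{15}$$

Let $\Gamma_{\mathcal S}$ consist of the pairs $(y,\theta)$ such that $y\in\mathcal S$ and $\theta$ is a boundary point of $\Phi(y)$ relative to the affine space $\Phi(y)+V$. This set is semialgebraic, and its non-empty fibers have dimension less than $d-\dim\mathcal S$. So $\dim\Gamma_{\mathcal S}<d$ by the fiber dimension formula [21, Ch. 4]. Its image under the Lipschitz map $(y,\theta)\mapsto y+\nabla F(\theta)$ is therefore null.

Take $v$ outside these finitely many images, and put $y=-n$. Then $\theta^\star\in\Phi(y)$ and $v=y+\nabla F(\theta^\star)$. So $\theta^\star$ is interior to $\Phi(y)$ relative to $\theta^\star+V$, which proves (i). Inequality (15) proves (ii). ∎

### B.3 Removing the logarithm

Fix $v$ as in Lemmas 3 and 4, and write $F$ for $F_v$. By Section B.1, the path converges to $\theta^\star$ and (12) holds. Separating fast and slow directions is familiar from the analysis of subgradient methods near active manifolds [22]. Here the Hessian on $V$ may be indefinite or singular, and we use three time scales.

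Let $H=\nabla^2F(\theta^\star)$. Split $V=V_0\oplus V_1$ orthogonally, where $V_0$ is the kernel of the compression of $H$ to $V$. Subscripts $0$, $1$ and $U$ denote components and blocks. Then $H_{00}=0$, $H_{01}=0$, and $H_{11}$ is invertible. Terms belonging to a zero subspace are omitted. Put

$$e=\theta-\theta^\star,\qquad b=a-\theta^\star,\qquad u=\langle n,e\rangle\ge0,\qquad p=(He)_V .$$

Thus $\dot e=b-e$, $p_0=H_{0U}e_U$ and $p_1=H_{11}e_1+H_{1U}e_U$.

By H1, $\nabla F(\theta)=n+He+O(\|e\|^2)$. Uniformly for $z\in C-\theta^\star$, it follows that

$$\langle\nabla F(\theta),e-z\rangle=u-\langle n,z\rangle-\langle p,z\rangle-\langle He,z_U\rangle+O(\|e\|^2). \tag{16}$$

By Lemma 4(ii), $|\langle He,z_U\rangle|\le\frac12\langle n,z\rangle+K\|e\|^2$. Maximizing (16) over the ball of radius $r_0$ in $V$, and then over all of $C-\theta^\star$, gives

$$u+r_0\|p\|-K\|e\|^2\le g\le u+\rho\|p\|+K\|e\|^2 . \tag{17}$$

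With (14), this shows that $u+\|p\|+\|e\|^2\le Kg$. Taking $z=b$ in (16) and using (3) and (17), we also get

$$\tfrac12\langle n,b\rangle+\langle p,b\rangle+r_0\|p\|\le\varepsilon+K\|e\|^2 . \tag{18}$$

In particular, $c\|b_U\|^2\le\langle n,b\rangle\le K(g+\varepsilon)$.

**Scale $1$.** By (12), $u=O(\varepsilon)$ at some time in $[\tau-1,\tau]$. Moreover, $\dot u=\langle n,b\rangle-u\le K(g+\varepsilon)$. Integrating with (12) and applying Lemma 4(ii) gives

$$u=O(\varepsilon),\qquad\|e_U\|=O(\sqrt\varepsilon),\qquad\|\dot e_U\|\le K\sqrt{g+\varepsilon}. \tag{19}$$

**Scale $\sqrt\varepsilon$.** Define

$$Q=\tfrac12\langle e_U,(H_{UU}-H_{U1}H_{11}^{-1}H_{1U})e_U\rangle,\qquad W=F(\theta)-F(\theta^\star)-u-Q .$$

Completing the square gives

$$W=\langle e_0,p_0\rangle+\tfrac12\langle p_1,H_{11}^{-1}p_1\rangle+O(\|e\|^3).$$

Hence $|W|\le K(\|e\|\|p\|+\|e\|^3)\le Kg^{3/2}$. Since $\dot u\ge-u$, (19) yields

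$$\dot W\le-g+\varepsilon+u+K\sqrt\varepsilon\sqrt{g+\varepsilon}\le-g/2+K\varepsilon .$$

Lemma 2 with $q=3/2$ gives $|W|=O(\varepsilon^{3/2})$.

Let $I=[\tau-\sqrt{\varepsilon(\tau)},\tau]$. Integrating the inequality for $\dot W$ gives $\int_Ig=O(\varepsilon^{3/2})$. So $g(\tau')=O(\varepsilon)$ for some $\tau'\in I$. At that time, $\|e\|=O(\sqrt\varepsilon)$ and $\|p_0\|=O(\varepsilon)$.

Between $\tau'$ and $\tau$, the vector $e$ moves by at most $\rho\sqrt\varepsilon$. By (19) and Cauchy–Schwarz, $p_0$ moves by at most $K\int_I\sqrt{g+\varepsilon}=O(\varepsilon)$. At every late time, therefore,

$$\|e\|^2+\|p_0\|=O(\varepsilon). \tag{20}$$

**Scale $\varepsilon$.** Let $Z=\frac12\langle p_1,H_{11}^{-1}p_1\rangle$. Since $e\to0$ and $\dot e_U\to0$,

$$\dot Z=\langle p_1,\,b_1-e_1+H_{11}^{-1}H_{1U}\dot e_U\rangle=\langle p_1,b\rangle+o(\|p_1\|).$$

By (18) and (20), $\dot Z\le-\frac{r_0}2\|p_1\|+K\varepsilon$. Lemma 2 with $q=2$ gives $|Z|=O(\varepsilon^2)$.

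Hence the integral of $\|p_1\|$ over $[\tau-\varepsilon(\tau),\tau]$ is $O(\varepsilon^2)$. Since $p_1$ is Lipschitz in time, $\|p_1(\tau)\|=O(\varepsilon)$. Combining this with (17), (19) and (20) gives $g=O(\varepsilon)$, which proves part (b). ∎

## C Proof of Theorem 3(a) and (b)

We need a version for polytopes of the Bochnak–Łojasiewicz inequality [23]. Its constant can be taken arbitrarily close to one, which is why every $\kappa<1$ is allowed.

**Lemma 5.** *Let $F$ be real-analytic near a polytope $C$, and let $\beta\in\mathbb R$ and $A>1$. Then $|F(\theta)-\beta|\le Ag(\theta)$ for all $\theta\in C$ at which $|F(\theta)-\beta|$ is sufficiently small.*

*Proof.* The set $E=\{\theta\in C:Ag(\theta)<|F(\theta)-\beta|\}$ is semianalytic, because $g$ is a maximum of finitely many analytic functions. If the lemma fails, the closure of $E$ contains a point where $F=\beta$. The curve selection lemma [24] then gives a curve $x(s)$, analytic at $s=0$, that starts at this point and lies in $E$ for small $s>0$.

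The function $h(s)=F(x(s))-\beta$ vanishes at $0$ to some finite order $k\ge1$. Put $\phi_i(s)=c_i(x(s))\ge0$, where the $c_i$ define $C$. By (9), there are bounded multipliers $\nu_i(s)\ge0$ with

$$g(x(s))=\sum_i\nu_i(s)\phi_i(s),\qquad sh'(s)=\sum_i\nu_i(s)\,s\phi_i'(s).$$

If $\phi_i$ vanishes identically or to order greater than $k$, its term in the second sum is $o(|h(s)|)$. Otherwise $|s\phi_i'|\le(k+o(1))\phi_i$. Since $|sh'|=(k+o(1))|h|$, we obtain $|h(s)|\le(1+o(1))\,g(x(s))$. This contradicts $x(s)\in E$. ∎

Let $F$ be real-analytic near $C$, so that H1 holds. By Lemma 5, the stationary values have no accumulation point, so there are finitely many. Lemma 1 gives $F(\tau)\to F_\infty$.

Choose $A>1$ with $A\kappa<1$. Apply Lemma 5 with $\beta=F_\infty$, and then Lemma 2 with $W=F-F_\infty$, $f=g$ and $q=1$. This gives $|F-F_\infty|=O(\varepsilon)$, so (13) holds.

If $F$ is quadratic, take $h=1/2$ in (13). The path version of Theorem 1(c) gives $g=O(\varepsilon)$, which proves (a).

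In general, the path version of Theorem 1(a) gives

$$g(\tau)\le K\big(\varepsilon/h+\varepsilon\log(1/\varepsilon)+h^2\big)\qquad(0<h\le1/2).$$

The choice $h=\varepsilon^{1/3}$ gives $g=O(\varepsilon^{2/3})$, which proves (b). ∎
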